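# Conservative Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandits with Knapsacks, Conservative Bandits, Minimax Regret.

## Summary

Resource budgets and baseline safety are two standard constraints in contextual bandits, and each permits $\sqrt T$ regret. We impose both, and subject the baseline to the same budget as the learner. If the baseline runs out early, the learner must nearly match it while it lasts and can use only its savings afterwards. We determine the minimax regret of the linear problem, up to logarithms, for budgets proportional to the horizon. The $\sqrt T$ rate survives with one resource and a baseline whose means are known. A second resource or an unknown baseline raises it to $T^{2/3}$.

## Contribution(s)

1. We give a primal-dual algorithm that respects the budget and the baseline constraint together, and bound its regret.
   **Context:** Anonymous (n.d.) and the earlier UCB literature treat the two constraints separately.
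2. We prove lower bounds that match in the horizon, the dimension and the safety tolerance.
   **Context:** Neither constraint alone forces $T^{2/3}$ regret, even with an unknown baseline.

## Abstract

We study linear contextual bandits with $m$ features and $d$ resources, in which the learner's cumulative reward must always be at least $1-\alpha$ times that of a baseline running under the same budget. Suppose that the budget per round and the baseline's average reward are bounded below, that $\alpha$ is small, and that $T\ge m^2/\alpha^2$. With one resource, the minimax regret against the best safe schedule is $\tilde\Theta(m\sqrt T/\alpha)$ if the baseline's means are known, and $\tilde\Theta(m\sqrt T/\alpha+(T/\alpha)^{2/3})$ otherwise. With two or more resources it is $\tilde\Theta((mT/\alpha)^{2/3})$ in both cases. The last rate arises because the learner must choose which resource to save while it is still expensive to try the arms that will spend it.

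## 1 Introduction

In Contextual Bandits with Knapsacks (CBwK), actions consume limited resources. In Contextual Conservative Bandits (CCB), the learner must never fall far behind a baseline. Anonymous (n.d.) develops Thompson sampling for the two models side by side and motivates both with online advertising. An advertiser who replaces a bidding policy faces both constraints, and the old policy had a budget too. *What does it cost to impose the two constraints together?*

For budgets proportional to $T$, linear CBwK has regret $\tilde O(m\sqrt T)$ (Agrawal & Devanur, 2016). Linear CCB has the same leading term, with $\alpha$ confined to an additive term, even if the baseline's rewards are unknown (Kazerouni et al., 2017). One might expect these costs to add.

They do not. A baseline that exhausts its budget at time $L<T$ divides the horizon in two. Before $L$, the learner needs arms with high reward per round. After $L$, it needs arms with high reward per unit of resource. The tolerance $\alpha$ is what lets it save for the second period, so any tolerance spent on exploration has a high opportunity cost.

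Our contributions are as follows.

1. **Upper bounds.** The algorithm `LinCCBwK` is safe with high probability and attains the rates below (Theorem 3.1). They do not depend on the number of arms and depend only logarithmically on $d$.
2. **Lower bounds.** Every entry is optimal up to logarithms (Theorem 4.1). With two resources, the exponent $2/3$ already appears with five arms, no contexts and deterministic rewards.

| Minimax regret | Baseline means known | Baseline means unknown |
|---|---|---|
| $d=1$ | $m\sqrt T/\alpha$ | $m\sqrt T/\alpha+(T/\alpha)^{2/3}$ |
| $d\ge2$ | $(mT/\alpha)^{2/3}$ | $(mT/\alpha)^{2/3}$ |

## 2 Related Work

**Contextual Bandits.** Our confidence sets combine the likelihood-to-Hellinger argument (Zhang, 2006), variance weighting (Zhou et al., 2021) and the elliptical potential lemma (Abbasi-Yadkori et al., 2011). One of our lower bounds uses the hardness of estimating the optimal value of a linear bandit. Maiti et al. (2026) show that on the Euclidean ball this is easier than finding a good arm. Meisami (2026) uses moment matching, under Gaussian noise, to show that their sample bound fails for general action sets. We need a version for Bernoulli observations with small means, which we derive by the channel resolvability method of Han & Verdú (1993).

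**Constrained Bandits.** Knapsack constraints were introduced by Badanidiyuru et al. (2013) and conservative constraints by Wu et al. (2016). We borrow the latter's idea of playing the baseline first to build a buffer. Yang et al. (2022) give tight additive costs for conservative exploration without resources.

Several works add constraints to the knapsack model. Slivkins et al. (2022) allow covering constraints on totals over the horizon, and Elumar et al. (2025) cap spending at every round. Feng et al. (2026) measure shortfalls below a constant reward threshold, and Stradi et al. (2025) follow a spending plan given in advance. In our problem, the reward floor expires when the baseline stops, and the best spending plan must be learned. We know of no earlier treatment of this combination.

The closest precedent for our unknown-baseline bound is the $T^{2/3}$ bound for bandits with cost subsidy (Sinha et al., 2021), where a threshold also depends on an arm that is costly to sample. Our two-resource bound has a different cause and holds with a known threshold. The multiplicative prices follow Devanur et al. (2011) and the exponential potential of Sinha & Vaze (2024).

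## 3 Conservative Contextual Bandits with Knapsacks

There are $K$ arms, a no-op with zero features and outcomes, and $d$ resources with budget $B$ each. Round $t\le T$ has contexts $X_t=(\mathbf x_t(a))_a$ with $\mathbf x_t(a)\in[0,1]^m$, rewards $r_t(a)\in[0,1]$ and consumptions $\mathbf v_t(a)\in[0,1]^d$. These tuples are i.i.d. with an unknown law. The learner sees $X_t$, plays $a_t$, and observes $r_t(a_t)$ and $\mathbf v_t(a_t)$. Once its consumption of some resource has reached $B$, it can play only the no-op.

**Assumption 3.1 (Linearity).** For unknown $\mu_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$,
$$\bar r_t(a):=\mathbb E[r_t(a)\mid X_t]=\mu_*^\top\mathbf x_t(a),\qquad \bar{\mathbf v}_t(a):=\mathbb E[\mathbf v_t(a)\mid X_t]=W_*^\top\mathbf x_t(a).$$

The baseline recommends $b_t=\pi_b(X_t)$, which the learner sees. Its means are $r_b=\mathbb E\bar r_t(b_t)$ and $\mathbf v_b=\mathbb E\bar{\mathbf v}_t(b_t)$. The learner is *informed* if it is given $(r_b,\mathbf v_b)$, and *uninformed* otherwise. Let $\tau$ be the first round in which a coordinate of $\sum_{s\le t}\mathbf v_s(b_s)$ reaches $B$, or $T$ if there is none.

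**Assumption 3.2 (Scale).** For a known constant $\gamma\in(0,1/4]$, we have $\gamma T\le B\le T$ and $r_b\ge\gamma$.

**Definition 3.1 (Performance Constraint).** Let $\alpha\in(0,1]$. An algorithm is *$\delta$-safe* if, on every instance, with probability at least $1-\delta$,
$$\sum_{s\le t}\bar r_s(a_s)\ge(1-\alpha)\sum_{s\le\min\{t,\tau\}}\bar r_s(b_s)\qquad\text{for all }t\le T.\tag{1}$$

Let $\mathcal K\subset[0,1]^{1+d}$ be the set of pairs (expected reward, expected consumption) of randomized static policies. It is convex and compact, and contains $0$. Put $h=(1-\alpha)r_b$, and let $L=B/\max\{B/T,\|\mathbf v_b\|_\infty\}$ be the baseline's nominal lifetime. As usual in CBwK, the benchmark meets the constraints in expectation. Averaging a schedule before and after $L$ leaves just two policies.

**Definition 3.2 (Regret).** We set $\mathtt{Reg}(T)=\mathrm{OPT}_\alpha-\mathbb E\sum_{t\le T}r_t(a_t)$, where
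$$\mathrm{OPT}_\alpha=\max_{(r_i,\mathbf v_i)\in\mathcal K}\big\{Lr_1+(T-L)r_2:\ r_1\ge h,\ \ L\mathbf v_1+(T-L)\mathbf v_2\le B\mathbb 1\big\}.$$

If $L=T$, this is the usual CBwK benchmark OPT. In general, no $1/T$-safe algorithm earns more than $\mathrm{OPT}_\alpha+\tilde O(\sqrt T/\alpha)$ (Appendix A), and OPT is out of reach. For example, take $B=T/2$, a baseline with (reward, consumption) equal to $(1,1)$, and one other arm with $(3/4,1/2)$. Then $\mathrm{OPT}=3T/4$, whereas $\mathrm{OPT}_\alpha=(1/2+\alpha)T$ for $\alpha\le1/4$.

### 3.1 Algorithm

Let $\ell=10\log(2dmT/\delta)$ and define the target accuracy
$$\xi=\frac{m\ell}{\sqrt T}+\begin{cases}0&d=1,\text{ informed},\\(\alpha\ell/T)^{1/3}&d=1,\text{ uninformed},\\(\alpha m^2\ell^2/T)^{1/3}&d\ge2.\end{cases}$$
For a sufficiently large constant $A=A(\gamma)$, set
$$\sigma=A\xi,\qquad N=\lceil\sigma T/\alpha\rceil,\qquad B^-=B-2\sigma T,\qquad\rho=B^-/T,\qquad Z=2/\rho.$$

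**Confidence sets.** We treat each of the $d+1$ outcome coordinates separately. Let $Y_s$ be its observed value and $\mathbf x_s=\mathbf x_s(a_s)$. Start from $\mathcal C_{N+1}=[0,1]^m$ and, with $0\log0=0$, put
$$\mathcal L_t(w)=\sum_{s=N+1}^t\big(w^\top\mathbf x_s-Y_s\log w^\top\mathbf x_s\big),\qquad\mathcal C_{t+1}=\Big\{w\in\mathcal C_t:\mathcal L_t(w)\le\min_{[0,1]^m}\mathcal L_t+m\ell\Big\}.$$
Let $[f_t^-(a),f_t^+(a)]$ be the range of $w^\top\mathbf x_t(a)$ over the convex set $\mathcal C_t$, clipped to $[0,1]$. If the set is empty, use $[0,1]$. Write $\hat r_t(a)$ for the upper bound on the reward and $\check{\mathbf v}_t(a)$ for the vector of lower bounds on consumption.

**Price rule.** Each round of a stage offers a menu of options, each with a payoff $o$ and an excess vector $\mathbf g\in[-2,2]^q$. All prices start the stage at $1/(q\sqrt T)$. The rule selects the option $(o_t,\mathbf g_t)$ maximizing $o-\theta_t^\top\mathbf g$, and updates $\theta_{t+1,j}=\theta_{t,j}(1+g_{t,j}/\sqrt T)$.

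**Algorithm 1: `LinCCBwK`**

0. If $\sigma/\alpha>1/A$, follow the baseline throughout. Otherwise run the stages below.
1. **Warm-up** ($t\le N$). Play $b_t$. Let $(\hat r_b,\hat{\mathbf v}_b)$ be the baseline's true means if informed, and its empirical means otherwise. Set
$$\hat h=(1-\alpha)(\hat r_b+\xi),\qquad n=\Big\lceil\frac{B}{\max\{B/T,\ \|\hat{\mathbf v}_b\|_\infty-2\xi/\gamma\}}\Big\rceil,\qquad\phi=\frac{T-n}n.$$
2. **Saving** ($N<t\le n$). Run the price rule on the following menu.
   - If $d=1$, options are pairs $(a,y)$ with $y\in\{0,1\}$, and
   $$o=\hat r_t(a)-Zy,\qquad\mathbf g=\big(\hat h-\hat r_t(a),\ \ \check v_t(a)-\rho-y,\ \ \check v_t(a)-B^-/n\big).$$
   Play the selected arm.
   - If $d\ge2$, options are pairs of arms $(a^1,a^2)$, and
   $$o=\hat r_t(a^1)+\phi\hat r_t(a^2),\qquad\mathbf g=\Big(\hat h-\hat r_t(a^1),\ \ \tfrac nT\big(\check{\mathbf v}_t(a^1)+\phi\check{\mathbf v}_t(a^2)\big)-\rho\mathbb 1\Big).$$
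   With probability $\xi$ play $a_t^2$, which we call a *rehearsal*. Otherwise play $a_t^1$.
3. **Spending** ($t>n$). Let $\tilde{\mathbf u}=(B-\sigma T)\mathbb 1-\sum_{s\le n}\mathbf v_s(a_s)$ and $\mathbf u=\tilde{\mathbf u}_+$. Run the price rule over single arms, with $o=\hat r_t(a)$ and $\mathbf g=\check{\mathbf v}_t(a)-\min\{\mathbb 1,\mathbf u/(T-n)\}$.

With one resource, the best plan spends as evenly as the reward floor permits, whatever the later arms are worth. With several resources, the plan depends on those later arms, and rehearsals supply the information about them.

### 3.2 Regret Bound for `LinCCBwK`

**Theorem 3.1: Regret of `LinCCBwK`.** *Let Assumptions 3.1 and 3.2 hold, with $T\ge2$ and $\delta\le1/T$. Then `LinCCBwK` is $\delta$-safe, and for a constant $C_\gamma$ depending only on $\gamma$,*
$$\mathtt{Reg}(T)\le C_\gamma\cdot\begin{cases}m\ell\sqrt T/\alpha&d=1,\text{ informed},\\ m\ell\sqrt T/\alpha+\ell^{1/3}(T/\alpha)^{2/3}&d=1,\text{ uninformed},\\(m\ell T/\alpha)^{2/3}&d\ge2.\end{cases}$$

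**Remark 3.1.** If the learner is informed and $L=T$, then $\phi=0$ and rehearsals are unnecessary. The same proof with $\xi=m\ell/\sqrt T$ then gives $\tilde O(m\sqrt T/\alpha)$ for every $d$. For an informed learner, the slower rate is therefore due to baselines that run out early.

**Proof.** The lemmas are proved in Appendix A. Since $\mathtt{Reg}(T)\le T$, it suffices to prove safety and $\mathtt{Reg}(T)\le C_\gamma\xi T/\alpha$. Both are immediate in line 0, so assume $\sigma/\alpha\le1/A$. Below, $O(\cdot)$ hides constants that depend on $\gamma$ but not on $A$. We analyze the run with the budget stop disabled, and show that on the good event it never reaches the budget.

**1. Warm-up.** Call the warm-up *good* if two conditions hold. First, $(\hat r_b,\hat{\mathbf v}_b)$ is $\xi$-accurate in every coordinate. Second, the warm-up sums of $\bar r_t(b_t)$ and $\mathbf v_t(b_t)$ are within $\xi T/2$ of their expectations. An uninformed learner has $N\xi^2\ge\ell$, so by Hoeffding's inequality the warm-up is good with probability at least $1-\delta/8$. We condition on a good warm-up and define
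$$\mathrm{LP}=\max_{(r_i,\mathbf v_i)\in\mathcal K}\{nr_1+(T-n)r_2:\ r_1\ge\hat h,\ n\mathbf v_1+(T-n)\mathbf v_2\le B^-\mathbb 1\}.$$

**Lemma 3.1.** *We have $\gamma T\le L\le n\le L+O(\xi T)$ and $N\le n/4$. The point $(r^s,\mathbf v^s)=(1-\alpha/2)(r_b,\mathbf v_b)\in\mathcal K$ satisfies*
$$r^s\ge\hat h+\alpha\gamma/4,\qquad n\mathbf v^s\le(B^--\alpha\gamma T/4)\mathbb 1.$$
*Moreover, $\mathrm{LP}\ge\mathrm{OPT}_\alpha-O(\sigma T/\alpha)$.*

**2. Concentration.** For each of the sequences $b_t$, $a_t$ and $a_t^2$, consider the realized outcomes, their means $(\bar r_t,\bar{\mathbf v}_t)$, and their conditional expectations given the previous rounds. These conditional expectations lie in $\mathcal K$. By the maximal Azuma–Hoeffding inequality, the following holds with probability at least $1-\delta/8$.

> **(C)** The three kinds of partial sums, started at round $N+1$, stay within $\xi T/2$ of one another in every coordinate, and there are at most $2\xi T$ rehearsals.

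Let $\psi_t(a)=(f_t^+(a)-f_t^-(a))^2/f_t^+(a)\in[0,1]$, with $0/0=0$. We write $\sum'$ for a sum over the $n'=n-N$ saving rounds.

**Lemma 3.2.** *With probability at least $1-\delta/8$, for every outcome coordinate, the true parameter lies in every $\mathcal C_t$ and $\sum_{t>N}\psi_t(a_t)=O(m^2\ell^2)$. If $d\ge2$, then also $\sum'\psi_t(a_t^2)=O(m^2\ell^2/\xi)$.*

By Cauchy–Schwarz,
$$\sum_{t>N}\big(f_t^+(a_t)-f_t^-(a_t)\big)=O(\xi T).\tag{2}$$
Put $\eta=\xi/\alpha$. We have $f^+-f^-\le\eta f^++\psi/(4\eta)$, and $m^2\ell^2/(\xi\eta)\le\xi T$ when $d\ge2$. In that case,
$${\sum}'f_t^-(a_t^2)\ge(1-\eta){\sum}'f_t^+(a_t^2)-O(\xi T).\tag{3}$$

**3. Prices.**

**Lemma 3.3.** *Consider the saving or spending stage, and let $o^\circ$ be determined at its start, with $|o^\circ|=O(1)$. Suppose that whenever the confidence sets contain the true parameters, some randomized choice from the menu has, given the previous rounds, expected payoff at least $o^\circ$ and expected excess at most $0$. Then $\mathbb E\sum_t(o_t-o^\circ)\ge-O(1)$. On the event of Lemma 3.2, outside a further event of probability $\delta/8$, every partial sum of every coordinate of $\mathbf g_t$ is at most $O(\xi T)$.*

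Define
$$V(\mathbf u)=\max\{(T-n)r:(r,\mathbf v)\in\mathcal K,\ (T-n)\mathbf v\le\mathbf u\}.$$
This function is concave and nondecreasing, with values in $[0,T]$. By optimism, the hypothesis of Lemma 3.3 holds in all three uses of the price rule.

- In the spending stage, take $o^\circ=V(\mathbf u)/(T-n)$ and a policy attaining $V(\mathbf u)$.
- In the saving stage with $d\ge2$, take $o^\circ=\mathrm{LP}/n$ and an optimal pair for LP.
- In the saving stage with $d=1$, let
$$F(c)=\max\{r:(r,v)\in\mathcal K,\ v\le c\},\qquad c^\circ=\min\{c\ge\rho:F(c)\ge\hat h\}.$$
Lemma 3.1 gives $c^\circ\le\max\{\rho,v^s\}\le B^-/n\le1$. Take a policy attaining $F(c^\circ)$ and $y$ with mean $c^\circ-\rho$, so that $o^\circ=F(c^\circ)-Z(c^\circ-\rho)$.

Let $\mathcal E$ be the event on which (C), Lemma 3.2 and the excess bounds of both stages hold. It has probability at least $1-\delta/2$.

**4. Value of the savings.**

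**Lemma 3.4.** *On $\mathcal E$ we have $\tilde{\mathbf u}\ge0$. Moreover,*
$$\mathbb E\Big[{\sum}'\bar r_t(a_t)+V(\mathbf u)\Big]\ge\frac{n'}n\mathrm{LP}-O(\xi T/\alpha).$$

**5. Final regret bound.** On $\mathcal E$, the excess bound, (2) and (C) show that the spending stage consumes at most $\mathbf u+O(\xi T)\mathbb 1$. The total consumption of each resource is then at most $B-\sigma T+O(\xi T)<B$, so the actual run is never stopped.

By Lemma 3.3 and (2), the spending stage earns at least $\mathbb EV(\mathbf u)-O(\xi T)$ in expectation. We combine this with Lemmas 3.1 and 3.4, using $N/n=O(\sigma/\alpha)$. Failure events cost $O(\delta T)=O(1)$, so $\mathtt{Reg}(T)=O(\sigma T/\alpha)$.

**6. Performance constraint.** For $t\le N$, (1) is immediate. For $N<t\le n$, the bound on the first excess coordinate, (2) and (C) give, on $\mathcal E$,
$$\sum_{s\le t}\bar r_s(a_s)\ge Nr_b+(t-N)h-O(\xi T)\ge th+\gamma\sigma T-O(\xi T).$$
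The right side of (1) is at most $th+\xi T$, so (1) holds when $A$ is large.

Finally, suppose $n<T$. The definition of $n$ gives $n(\|\mathbf v_b\|_\infty-\xi/\gamma)\ge B$. By (C) and the good warm-up, the baseline has consumed at least $n\|\mathbf v_b\|_\infty-\xi T\ge B$ of some resource by round $n$. Thus $\tau\le n$, and (1) at time $n$ implies (1) at all later times. □

## 4 Lower Bounds

### 4.1 Hard Instances

Let $T$ be even, $B=T/4$, $\alpha\le1/100$ and $d\in\{1,2\}$. Our instances have a single context and three kinds of arms.

- The **baseline** has mean reward $1/2$ and consumes exactly $1/2$ of each resource. Hence $\tau=L=T/2$ and $h=(1-\alpha)/2$.
- A **fast arm of type $j$** has mean reward at most $h$. It consumes exactly $1/2-4\alpha$ of resource $j$, and $1/2$ of the other resource if there is one. Each type contains an arm with mean reward $h$.
- A **slow arm of type $j$** has reward $1/8$ and consumes only resource $j$, with mean in $[4\alpha,8\alpha]$. Each type is present.

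Let $c_j$ be the smallest mean consumption among slow arms of type $j$. Put $p_j=1/(8c_j)$, $P=\sum_jp_j$ and $p^*=\max_jp_j$. Thus $p_j$ is the value of a saved unit of resource $j$.

Let $H(z,\omega)$ be the normalized Hamming distance on $\{0,1\}^k$. Each instance has at most four individual arms, and possibly a family indexed by $z\in\{0,1\}^k$ whose means are affine in $H(z,\omega)$. Each individual arm gets its own feature coordinate, and arm $z$ gets the features $(1,z,\mathbb 1-z)$. Both $H$ and $1-H$ are linear in these features with coefficients in $\{0,1/k\}$. All instances below therefore satisfy Assumption 3.1 if $2k+5\le m$.

### 4.2 Regret Lower Bound for Safe Algorithms

**Theorem 4.1: Regret of any safe algorithm.** *There are absolute constants $c_0,C_0,T_0>0$ with the following property. Let $m\ge7$, $\alpha\le1/100$, and let $T\ge\max\{T_0,m^2/\alpha^2\}$ be even. For every $1/T$-safe algorithm there is an instance, with $B=T/4$, $r_b=1/2$ and $K\le2^m$, on which:*

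*(a) $\mathtt{Reg}(T)\ge c_0m\sqrt T/\alpha$ if $d=1$, even for an informed learner;*

*(b) $\mathtt{Reg}(T)\ge c_0(T/\alpha)^{2/3}$ if $d=1$ and the learner is uninformed;*

*(c) $\mathtt{Reg}(T)\ge c_0(T/\alpha)^{2/3}$ if $d\ge2$, even for an informed learner. If also $m\ge C_0\log T$, then $\mathtt{Reg}(T)\ge c_0(mT/\alpha)^{2/3}$.*

**Remark 4.1.** These are costs of learning rather than of the relaxed benchmark. The proof compares with the value $L(h+4\alpha p^*)$. In (a) and (b), a learner who knows the instance safely earns exactly this value by playing the best fast arm until $L$ and the best slow arm afterwards. In (c), it plays the other fast arm once to avoid stopping, and loses only $O(\sqrt{T/\alpha})$ to random consumption.

**Proof.** The lemmas are proved in Appendix B. Outcomes are deterministic unless stated otherwise. We use Pinsker's inequality and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

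**1. Regret decomposition.** Let $S=\sum_{t\le L}\bar r(a_t)-hL$ be the unused tolerance.

**Lemma 4.1.** *Every $1/T$-safe algorithm satisfies*
$$\mathtt{Reg}(T)\ge\mathbb E\sum_{t\le L}\mathrm{gap}(a_t)+\frac{\mathbb ES_+}{64\alpha}-\frac1\alpha.$$
*A fast arm of type $j$ with mean reward $h-e$ has gap $2Pe+4\alpha(p^*-p_j)$. The baseline has gap at least $1/32$. Slow arms and the no-op have gap at least $1/(256\alpha)\ge1/32$.*

For large $T_0$, the term $1/\alpha$ is absorbed by each bound below.

**2. Part (a).** Let $k=\lfloor(m-5)/2\rfloor\ge m/8$ and $\Delta=k/(4\sqrt T)\le\alpha/8$. Use one slow arm with consumption $4\alpha$, and fast arms $z\in\{0,1\}^k$ with Bernoulli rewards of mean $h-\Delta H(z,\omega)$. Let $z_t$ be the index of the arm played, with $z_t=0$ if it is not fast. Then $\mathrm{gap}(a_t)\ge\Delta H(z_t,\omega)/(16\alpha)$.

If $\omega$ and $\omega'$ differ in one bit, the laws of the first $L$ rounds have divergence at most $5L(\Delta/k)^2=5/32$. Their total variation distance is therefore at most $1/2$. Averaging over uniform $\omega$ gives $\mathbb EH(z_t,\omega)\ge1/4$. The expected sum of gaps is at least $k\sqrt T/(512\alpha)$.

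**3. Part (b).** Use a baseline with Bernoulli$(1/2)$ reward, one fast arm with reward $h$, and one slow arm with consumption $4\alpha$. Let $\Delta=(\alpha/T)^{1/3}\le\alpha$, so that $\Delta^{-2}=\Delta T/\alpha=(T/\alpha)^{2/3}$. Let $N_b$ count baseline plays up to time $L$. If $\mathbb EN_b\ge1/(40\Delta^2)$, Lemma 4.1 proves the claim.

Otherwise, consider the alternative instance in which only the baseline's mean reward is changed, to $1/2+\Delta$. The two laws of the first $L$ rounds have divergence at most $5\Delta^2\mathbb EN_b\le1/8$, and hence total variation distance at most $1/4$. In the alternative, constraint (1) at time $L$ is the event
$$S+\Delta N_b\ge(1-\alpha)\Delta L,$$
where $S$ is computed with the original means. By safety, this event has probability at least $1/2$ in the original instance. Thus $\mathbb E[S_++\Delta N_b]\ge\Delta T/5$. Since $1/32\ge\Delta/(64\alpha)$, Lemma 4.1 gives $\mathtt{Reg}(T)\ge\Delta T/(320\alpha)-1/\alpha$.

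**4. Part (c).** We take $d=2$, since further resources can be left unused. To save the right resource, the learner needs only one bit about the slow arms. The next lemma shows that this bit can require a number of samples quadratic in the dimension.

**Lemma 4.2.** *Let $\Delta\in(0,1]$, and let $k=1$ or $k\ge C_1\log T$, where $C_1$ is a large absolute constant. There are a set $\mathcal Z\subset\{0,1\}^k$, a prior $\nu_0$ supported on $\mathcal Z$, and a prior $\nu_1$ supported on $\{\omega:\min_{z\in\mathcal Z}H(z,\omega)\ge1/4\}$ with the following property. Suppose a procedure makes at most*
$$Q\le\min\{T,\ k^2/(2000\alpha\Delta^2)\}$$
*adaptive queries $z\in\mathcal Z$, each answered by a fresh Bernoulli variable of mean $4\alpha(1+\Delta H(z,\omega))$. Then the laws of its output under $\omega\sim\nu_0$ and $\omega\sim\nu_1$ have total variation distance at most $1/2$.*

Take $k=\lfloor(m-5)/2\rfloor$ if this is at least $C_1\log T$, and $k=1$ otherwise. Let $\Delta=(k^2/(\alpha^2T))^{1/3}\le1$ and $Q=\lfloor\alpha\Delta T/2000\rfloor$, which satisfy the hypotheses of the lemma. The instance has:

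- one fast arm of each type, with reward $h$;
- slow arms $z\in\mathcal Z$ of type 1, with Bernoulli consumption of mean $4\alpha(1+\Delta H(z,\omega))$;
- one slow arm of type 2, with consumption $4\alpha(1+\Delta/8)$.

Under $\nu_0$, the fast arm of type 2 has gap $\frac18\big(1-\frac1{1+\Delta/8}\big)\ge\Delta/90$. Under $\nu_1$, the fast arm of type 1 has gap at least $\frac18\big(\frac1{1+\Delta/8}-\frac1{1+\Delta/4}\big)\ge\Delta/90$.

Let $E$ be the event that, in the first $L$ rounds, the learner plays slow arms of type 1 at most $Q$ times and the fast arm of type 1 at least $L/2$ times. Simulating the learner decides $E$ with $Q$ queries. Hence $\mathbb P_{\nu_1}(E)+\mathbb P_{\nu_0}(E^c)\ge1/2$.

Under $\nu_1$, the gaps on $E$ sum to at least $\Delta L/180$. Under $\nu_0$, the gaps on $E^c$ sum to at least $\min\{\Delta L/180,\ (Q+1)/(256\alpha)\}$. Both quantities are $\Omega(\Delta T)=\Omega((kT/\alpha)^{2/3})$, so Lemma 4.1 gives the claim for some $\omega$. □

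## 5 Conclusion

We determined, up to logarithms, the minimax regret of linear contextual bandits under a budget and a baseline constraint together. The tolerance $\alpha$ enters the leading term, and a second resource or an unknown baseline changes the exponent of $T$. We have not optimized the dependence on $\gamma$, and our tight dependence on $m$ uses exponentially many arms. Small budgets, small action sets and a Thompson sampling version of the algorithm remain open.

**Broader Impact Statement.** This work is theoretical. Its lower bounds show that separate guarantees for spending and for safety should not be assumed to hold jointly.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Agrawal and N. Devanur. Linear contextual bandits with knapsacks. *NeurIPS*, 2016.

Anonymous. Thompson sampling for constrained bandits. Manuscript, n.d.

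A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *FOCS*, 2013.

N. Devanur, K. Jain, B. Sivan, and C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *EC*, 2011.

E. C. Elumar, C. Tekin, and O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.

Q. Feng, T. Ma, and R. Zhu. Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321, 2026.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

A. Meisami. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

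A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

D. Sinha, K. A. Sankararaman, A. Kazerouni, and V. Avadhanula. Multi-armed bandits with cost subsidy. *AISTATS*, 2021.

A. Slivkins, X. Zhou, K. A. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484, 2022.

F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! *NeurIPS*, 2025.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

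D. Zhou, Q. Gu, and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

# Supplementary Materials

## A Regret Bound for `LinCCBwK`

We use Ville's inequality: a nonnegative supermartingale started at $M_0$ ever exceeds $M_0/p$ with probability at most $p$.

**Proof of Lemma 3.1.** The denominator defining $n$ is at least $\gamma$. It lies below the denominator defining $L$ by an amount in $[0,3\xi/\gamma]$. This gives the bounds on $n$. Also $L\ge B\ge\gamma T$ and $N\le2T/A\le n/4$.

Since $h\le\hat h\le h+2\xi$ and $L\mathbf v_b\le B\mathbb 1$,
$$r^s\ge\hat h-2\xi+\alpha\gamma/2,\qquad n\mathbf v^s\le\big(B^-+O(\sigma T)-\alpha\gamma T/2\big)\mathbb 1.$$
The stated slacks follow from $\sigma\le\alpha/A$.

An optimal pair for $\mathrm{OPT}_\alpha$ violates the two constraints of LP by at most $2\xi$ and $O(\sigma T)$, and its objective changes by $O(\xi T)$. Mixing in the pair $((r^s,\mathbf v^s),0)$ with weight $O(\sigma/\alpha)\le1$ restores feasibility at cost $O(\sigma T/\alpha)$. □

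**Proof of Lemma 3.2.** Fix an outcome coordinate with true parameter $w_*$. Let $\delta'=\delta/(16(d+1))$ and
$$\mathcal H_t(w)=\sum_{s=N+1}^t\Big(\sqrt{w^\top\mathbf x_s}-\sqrt{w_*^\top\mathbf x_s}\Big)^2.$$
If $Y\in[0,1]$ has mean $f_*>0$ and $f\ge0$, the inequality $x^Y\le1+Y(x-1)$ gives
$$e^{(f_*-f)/2}\,\mathbb E(f/f_*)^{Y/2}\le\exp\big(-(\sqrt f-\sqrt{f_*})^2/2\big).$$
If $f_*=0$, then $Y=0$, and the same bound holds with the expectation read as $1$. Hence $\exp\big(\frac12[\mathcal L_t(w_*)-\mathcal L_t(w)+\mathcal H_t(w)]\big)$ is a supermartingale for each $w$.

Apply Ville's inequality to every point of the grid of mesh $1/(mT)$ in $[0,1]^m$. Rounding any $w$ up to a grid point $w'$ raises each prediction by at most $1/T$. Therefore $\mathcal L_t(w')\le\mathcal L_t(w)+1$ and $\frac12\mathcal H_t(w)\le\mathcal H_t(w')+1$. With probability at least $1-\delta'$, for all $t$ and $w$,
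$$\mathcal L_t(w_*)-\mathcal L_t(w)+\tfrac12\mathcal H_t(w)\le2\log\frac{(mT+1)^m}{\delta'}+2\le m\ell.$$
Thus $w_*\in\mathcal C_t$ for all $t$, and every $w\in\mathcal C_t$ has $\mathcal H_{t-1}(w)\le4m\ell$.

Let $U_s=\max_{w\in\mathcal C_s}w^\top\mathbf x_s$, $\mathbf z_s=\mathbf x_s/\sqrt{U_s+1/T}$ and $\Sigma_t=I+\sum_{N<s<t}\mathbf z_s\mathbf z_s^\top$. The sets are nested, so for $w\in\mathcal C_t$ and $s<t$, both $w^\top\mathbf x_s$ and $w_*^\top\mathbf x_s$ are at most $U_s$. Consequently,
$$\|w-w_*\|_{\Sigma_t}^2\le m+4\mathcal H_{t-1}(w)\le17m\ell.$$
Clipping can only decrease $\psi_t$, because $(x-f^-)^2/x$ increases for $x\ge f^-$. Treating $U_t\le1/T$ and $U_t>1/T$ separately gives
$$\psi_t(a_t)\le1/T+136\,m\ell\min\{1,\|\mathbf z_t\|^2_{\Sigma_t^{-1}}\}.$$
The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) states that $\sum_t\min\{1,\|\mathbf z_t\|^2_{\Sigma_t^{-1}}\}\le2\log\det\Sigma_{T+1}$. Since $\|\mathbf z_t\|^2\le mT$, this is at most $2m\log(1+T^2)$, which proves the first bound.

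Let $J_t$ indicate a rehearsal and write $\psi=\psi_t(a_t^2)$. Given everything before the coin is tossed, $\mathbb Ee^{-J_t\psi}\le e^{-\xi\psi/2}$. By Ville's inequality, with probability at least $1-\delta'$,
$$\tfrac\xi2{\sum}'\psi_t(a_t^2)\le{\sum}'J_t\psi_t(a_t^2)+\log(1/\delta')\le{\sum}'\psi_t(a_t)+\ell.$$
A union bound over the coordinates finishes the proof. □

**Proof of Lemma 3.3.** Number the rounds of the stage from $1$, and let $G=O(1)$ bound $|o^\circ|$ and all $|o|$. Put $\Phi_t=\sqrt T\|\theta_{t+1}\|_1$. Prices remain positive, since $\xi\le1/A^2$ forces $T\ge16$. Hence $\Phi_0=1$ and $\Phi_t-\Phi_{t-1}=\theta_t^\top\mathbf g_t$.

While the confidence sets are valid, the selected option has $\mathbb E[o_t-\theta_t^\top\mathbf g_t\mid\text{past}]\ge o^\circ$. Validity in round $t$ is determined by earlier rounds. Therefore
$$M_t=\Phi_t-\sum_{s\le t}(o_s-o^\circ),$$
stopped just before the first invalid round, is a supermartingale with $M_0=1$ and $M_t\ge-2GT$. Since $\Phi_t\ge0$ and stopping has probability at most $1/T$, we get $\mathbb E\sum_t(o_t-o^\circ)\ge-1-2G$.

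Ville's inequality for $M_t+2GT$ shows that, with probability at least $1-\delta/8$, $\Phi_t=O(T/\delta)$ up to the stopping time. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\frac1{\sqrt T}\sum_{s\le t}g_{s,j}-4\le\sum_{s\le t}\log\Big(1+\frac{g_{s,j}}{\sqrt T}\Big)\le\log(q\Phi_t)=O(\ell).$$
The claim follows from $\ell\sqrt T\le\xi T$. □

**Proof of Lemma 3.4.** We work on $\mathcal E$. The warm-up consumes at most $NB/L+\xi T\le NB/n+O(\xi T)$ of each resource. By (C) and $n'/n\ge3/4$,
$$\tilde{\mathbf u}\ge\frac{n'}nB^-\mathbb 1-{\sum}'\bar{\mathbf v}_t(a_t)+\Big(\frac{\sigma T}2-O(\xi T)\Big)\mathbb 1.\tag{4}$$

*Case $d\ge2$.* Let $(r_2,\mathbf v_2)=\frac1n\sum'\mathbb E[(\bar r_t,\bar{\mathbf v}_t)(a_t^2)\mid\text{past}]$. This lies in $\mathcal K$, because $\mathcal K$ is convex and contains $0$. The excess bound, (2) and (C) give
$${\sum}'\bar{\mathbf v}_t(a_t)+\phi{\sum}'\check{\mathbf v}_t(a_t^2)\le\Big(\frac{n'}nB^-+O(\xi T)\Big)\mathbb 1.$$
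By (3) and (C),
$${\sum}'\check{\mathbf v}_t(a_t^2)\ge(1-\eta)n\mathbf v_2-O(\xi T)\mathbb 1,\qquad nr_2\ge(1-\eta){\sum}'\hat r_t(a_t^2)-O(\xi T).$$
Since $\phi\le1/\gamma$, (4) yields $\tilde{\mathbf u}\ge(1-\eta)(T-n)\mathbf v_2\ge0$ for large $A$. Hence $V(\mathbf u)\ge(1-\eta)(T-n)r_2$, and
$${\sum}'\bar r_t(a_t)+V(\mathbf u)\ge{\sum}'o_t-O(\eta T).$$
Take expectations and apply Lemma 3.3. The complement of $\mathcal E$ contributes $O(1)$.

*Case $d=1$.* Let $u^\circ=B^--nc^\circ\ge0$. The function $\Psi(c)=nF(c)+V(B^--nc)$ is concave on $[0,B^-/n]$. By convexity of $\mathcal K$, it is at most $TF(\rho)=\Psi(\rho)$, so it is nonincreasing to the right of $\rho$. A feasible pair for LP has value at most $\Psi(v_1)$, and has $v_1\ge c^\circ$ whenever $c^\circ>\rho$. Therefore
$$\mathrm{LP}\le nF(c^\circ)+V(u^\circ).\tag{5}$$

Put $\Lambda=V(u^\circ)/u^\circ$. If $c^\circ>\rho$, Lemma 3.1 gives $u^\circ\ge\alpha\gamma T/4$. If $c^\circ=\rho$, then $u^\circ=(T-n)\rho$ and $V(u^\circ)\le T-n$. In both cases $\Lambda=O(1/\alpha)$. The value $u^\circ=0$ occurs only if $n=T$, in which case $V\equiv0$ and we set $\Lambda=0$.

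Let $(r,c)=\frac1{n'}\sum'\mathbb E[(\bar r_t,\bar v_t)(a_t)\mid\text{past}]\in\mathcal K$ and $\bar c=\max\{c,\rho\}$. The three excess bounds, (2) and (C) give
$$r\ge\hat h-O(\xi),\qquad\frac1{n'}{\sum}'y_t\ge\bar c-\rho-O(\xi),\qquad nc\le B^-+O(\xi T).\tag{6}$$
The last inequality and (4) imply $\tilde u\ge\frac{n'}n(B^--nc)_+\ge0$ for large $A$. Since $V$ is concave, nondecreasing and nonnegative,
$$V(u)\ge\frac{n'}n\big[V(u^\circ)-\Lambda n(c-c^\circ)_+\big].\tag{7}$$

Define $D=F(c^\circ)-r+Z(\bar c-c^\circ)$, so that $|D|=O(1)$ always. By the middle inequality in (6), the average payoff is at most $o^\circ-D+O(\xi)$ on $\mathcal E$. Lemma 3.3 therefore gives $\mathbb ED\le O(\xi)$.

By the first inequality in (6), mixing $(r,c)$ with $(r^s,v^s)$, using a fixed weight $\beta=O(\xi/\alpha)\le1/2$ on the latter, gives reward at least $\hat h$. Thus $c^\circ\le(1-\beta)\bar c+\beta B^-/n$, and so
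$$c^\circ-\bar c\le e:=2\beta u^\circ/n.$$
If $\bar c\ge c^\circ$, concavity gives $r\le F(\bar c)\le F(c^\circ)+(\bar c-c^\circ)/\rho$, whence $D\ge(\bar c-c^\circ)/\rho$. If $\bar c<c^\circ$, then $r\le F(c^\circ)$ and $D\ge-Ze$. In both cases,
$$F(c^\circ)-r\le D+Ze,\qquad(c-c^\circ)_+\le\rho(D+Ze).$$
Combining these with (5) and (7),
$$n'r+V(u)\ge\frac{n'}n\mathrm{LP}-n'(1+\Lambda\rho)(D+Ze).$$
The term containing $D$ has expectation at most $O(\xi T/\alpha)$. The term containing $e$ is $O(\beta)(u^\circ+V(u^\circ))=O(\xi T/\alpha)$. Finally, $\sum'\bar r_t(a_t)\ge n'r-\xi T$ by (C), and the complement of $\mathcal E$ contributes $O(1/\alpha)$. □

**The benchmark bounds every safe algorithm.** Let $s=C\sqrt{T\log(2dT)}$ with $C=C(\gamma)$ large. We show that a $1/T$-safe algorithm earns at most $\mathrm{OPT}_\alpha+O(s/\alpha)$. This is trivial unless $s/(\alpha T)$ is below a small constant. By Hoeffding's inequality, $\tau\ge t_0:=\lfloor L-s\rfloor$ with probability at least $1-1/T$.

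Let $(r_1,\mathbf v_1),(r_2,\mathbf v_2)\in\mathcal K$ be the algorithm's expected average outcomes up to $t_0$ and after $t_0$. Safety gives $r_1\ge h-2/T$, and the stopping rule gives $t_0\mathbf v_1+(T-t_0)\mathbf v_2\le(B+1)\mathbb 1$. Replacing $t_0$ by $L$ changes all totals by $O(s)$. Mixing in $((1-\alpha/2)(r_b,\mathbf v_b),0)$ with weight $O(s/(\alpha T))$ then gives a feasible pair for $\mathrm{OPT}_\alpha$, at cost $O(s/\alpha)$. □

## B Regret Lower Bound for Safe Algorithms

**Proof of Lemma 4.1.** We have $1/(64\alpha)\le p_j\le1/(32\alpha)$ and $P\le2p^*$. Put $\lambda=2P-1\ge1/(64\alpha)$, and define
$$s(a)=2P\bar r(a)-p^\top\bar{\mathbf v}(a),\qquad s^*=P(1/2-\alpha)+4\alpha p^*,\qquad\mathrm{gap}(a)=s^*-s(a).$$
Substitution gives the stated gaps for fast arms. The baseline has $s=P/2$ and gap $4\alpha p^*-\alpha P\ge2\alpha p^*\ge1/32$. Slow arms and the no-op have $s\le P/4$, so their gap is at least $P/4\ge1/(256\alpha)$.

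Every arm satisfies $\bar r(a)-p^\top\bar{\mathbf v}(a)\le0$. For slow arms this is the definition of $p_j$. For the baseline and the fast arms it follows from $P(1/2-4\alpha)\ge1/2$. Each resource is consumed at most $B+1$ in total, so
$$\begin{aligned}\mathbb E\sum_{t\le T}r_t(a_t)&\le\mathbb E\sum_{t\le L}\big(\bar r(a_t)-p^\top\bar{\mathbf v}(a_t)\big)+P(B+1)\\&=Ls^*-\lambda hL+PB+P-\mathbb E\sum_{t\le L}\mathrm{gap}(a_t)-\lambda\mathbb ES.\end{aligned}$$
Since $B=L/2$ and $2h=1-\alpha$, we have $Ls^*-\lambda hL+PB=L(h+4\alpha p^*)$.

This value is at most $\mathrm{OPT}_\alpha$. To see this, choose $j$ with $p_j=p^*$. Play the best fast arm of type $j$ until $L$, and afterwards play the best slow arm of type $j$ with probability $4\alpha/c_j\le1$.

Safety at time $L$ gives $\mathbb ES\ge\mathbb ES_+-1$. The lemma follows because $\lambda+P\le3P\le1/\alpha$. □

**Proof of Lemma 4.2.** We may assume that exactly $Q$ queries are made. If $\omega$ and $\omega'$ differ in one bit, the laws of the transcript $\mathsf h$ of queries and answers have divergence at most
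$$5Q\alpha\Delta^2/k^2\le1/400.\tag{8}$$
For $k=1$, take $\mathcal Z=\{0\}$, let $\nu_0$ and $\nu_1$ be the point masses at $0$ and $1$, and apply Pinsker's inequality.

Now let $k\ge C_1\log T$, and let $\nu$ be uniform on $\{0,1\}^k$. Let $\varrho_{\mathsf h}(\omega)$ be the product of the Bernoulli likelihoods in $\mathsf h$, divided by its average over $\omega\sim\nu$. This is the posterior density with respect to $\nu$. It does not depend on the procedure, which allows us to choose one set $\mathcal Z$ that works for all procedures.

*Choice of $\mathcal Z$.* Let $J=e^{k/64}$ and $M=\lceil e^{k/16}\rceil$, and draw $\omega^1,\dots,\omega^M$ independently from $\nu$. For a fixed transcript, Hoeffding's inequality shows that
$$\frac1M\sum_{i=1}^M\min\{\varrho_{\mathsf h}(\omega^i),J\}\ge\mathbb E_{\omega\sim\nu}\min\{\varrho_{\mathsf h}(\omega),J\}-0.1\tag{9}$$
fails with probability at most $\exp(-0.02e^{k/32})$. There are at most $2^{(k+1)T}$ transcripts with queries in $\{0,1\}^k$. For large $C_1$, some draw therefore satisfies (9) for all of them. Let $\nu_0$ be its empirical distribution and $\mathcal Z$ its support.

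*Information under $\nu$.* Fix any procedure, which may depend on $\mathcal Z$. Independence of the bits, convexity of the divergence and (8) give
$$\mathbb E_\nu\log\varrho_{\mathsf h}(\omega)=I(\omega;\mathsf h)\le\sum_{i=1}^kI(\omega_i;\mathsf h\mid\omega_{-i})\le k/400.$$
Also $\mathbb E_\nu(\log\varrho)_-\le\mathbb E_\nu\varrho^{-1}=1$. By Markov's inequality, for large $C_1$,
$$\mathbb P_\nu(\varrho>J)\le\frac{k/400+1}{k/64}\le0.3.$$

*Comparison of the priors.* The likelihood ratio of $\mathsf h$ under $\nu_0$ against $\nu$ is $\frac1M\sum_i\varrho_{\mathsf h}(\omega^i)$. By (9), it is at least $\mathbb P_\nu(\varrho\le J\mid\mathsf h)-0.1$. The two transcript laws therefore have total variation distance
$$\mathbb E_\nu\Big(1-\frac1M\sum_i\varrho_{\mathsf h}(\omega^i)\Big)_+\le\mathbb P_\nu(\varrho>J)+0.1\le0.4.$$
Finally, let $\nu_1$ be $\nu$ conditioned on $\min_{z\in\mathcal Z}H(z,\omega)\ge1/4$. By Hoeffding's inequality, this conditioning removes mass at most $Me^{-k/8}\le0.1$. The triangle inequality gives total variation distance at most $1/2$. □
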